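\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{On the stability of learning: a proof by one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule can be correct on average and still be unreliable. \citet{vastola} showed that when gradients reach each synapse at Poisson times, the variance of the weights diverges unless the arrival rate exceeds an explicit critical value. In this work, we give a simpler proof. We exhibit one quadratic form whose expected rate of change contains the difference between the critical and actual rates as a coefficient. Stability, instability and the steady state variance all follow from this balance, with no equations for individual Fourier modes and no determinants. The argument covers linearized deep networks and parameter pooling, and one extra square extends it to gradient averaging.
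\end{abstract}

\section{Introduction}

A synapse that rarely hears about the gradient must take large steps when it does, if it is to follow gradient descent on average. Large steps produce errors in the weights, and these errors make later steps larger. \citet{vastola} studied this feedback in a linear model with Poisson gradient arrivals. The main result is that the mean weights always converge, while their covariance is stable precisely when the arrival rate $\rho$ exceeds a critical rate $\rho_c$, which is given explicitly for diagonal and circulant input covariances.

The diagonal case is a scalar calculation. For the circulant case, the original derivation transforms the covariance equation to a Fourier basis, extracts a coupled system for the variances of the modes, and finds where its determinant vanishes. The Sherman--Morrison formula then gives the steady state. Gradient averaging requires a system three times as large, whose circulant version is stated without the algebra. A determinant only detects eigenvalues at zero, so this route also needs an argument, left implicit there, that stability cannot change in another way.

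In this paper, we replace these steps with one scalar identity (Eq.~\ref{eq:key}). The thresholds are Vastola's, and quadratic Lyapunov functions are a classical tool for systems with multiplicative noise \citep{willems76}. Our contribution is an explicit choice of function for which nothing is lost, so that both directions of the result come from the same line.

We first set up the model and compute how quadratic forms evolve. We then prove the main result, and treat depth, pooling and averaging in turn.

\section{Sparse gradient arrivals add a diagonal term}
\label{sec:model}

Measure time in units of the inverse learning rate $1/\eta$. The weights are $w\in\mathbb{R}^N$, and the negative gradient of the task objective is $g=b-Sw$, where $S$ is symmetric. In the linear model of \citet{vastola}, $S$ is the input covariance and $b=Sw^*$ for a target $w^*$.

\paragraph{The arrival model.} Each coordinate has an independent Poisson clock of rate $\rho>0$, and
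\begin{equation}\label{eq:model}
w_i\to w_i+\frac{g_i+\xi}{\rho}\quad\text{when clock $i$ rings},
\qquad \dot w=-\Gamma w\quad\text{between arrivals}.
\end{equation}
The noise $\xi$ is drawn independently at each arrival, with mean zero and variance $\sigma^2\ge0$. The initial state is square integrable and independent of the clocks and noises. The matrix $\Gamma\succeq0$ is symmetric, and ordinary regularization is $\Gamma=\gamma I$. We assume that $A:=S+\Gamma$ is positive definite, so that there is a unique optimum. We do not need $S$ to be invertible.

\paragraph{Means and quadratic forms.} To differentiate an expectation, we add the rate of change between arrivals to $\rho$ times the mean change caused by each clock (see Appendix~\ref{app:moments}). Writing bars for means, we get $\dot{\bar w}=\bar g-\Gamma\bar w=b-A\bar w$. Hence, for every $\rho$,
\begin{equation}\label{eq:mean}
\bar w\to w':=A^{-1}b,\qquad \bar g\to g':=\Gamma w'
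\end{equation}
exponentially quickly.

Let $x:=w-\bar w$ and $C:=\E[xx^T]$, and let $P$ be symmetric. Between arrivals $\dot x=-\Gamma x-\bar g$. An arrival at $i$ changes $x^TPx$ by $2(Px)_i(g_i+\xi)/\rho+P_{ii}(g_i+\xi)^2/\rho^2$. Since $g-\bar g=-Sx$, these contributions add up to
\begin{equation}\label{eq:rule}
\boxed{\ \frac{d}{dt}\E[x^TPx]=-2\,\E[x^TPAx]+\frac1\rho\sum_iP_{ii}\big(\E[g_i^2]+\sigma^2\big)\ }\ .
\end{equation}
The first term is the derivative along the \textit{drift} $-Ax$, the mean velocity of $x$ with arrivals included. The second term sees only the diagonal of $P$. We split the total noise in it as $\sum_i(\E[g_i^2]+\sigma^2)=U+F$, where
\begin{equation}
U:=\E\|Sx\|^2=\tr(S^2C),\qquad F:=\|\bar g\|^2+N\sigma^2\ \to\ F_\infty:=\|g'\|^2+N\sigma^2 .
\end{equation}
We call the process \textit{trivial} if $U+F\equiv0$, which means that almost surely no arrival changes anything. This cannot happen if $\sigma>0$.

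\paragraph{Choosing the quadratic form.} A deviation $x$ matters through the gradient error that it causes while it relaxes. If $S$ and $A$ commute, the total squared error is
\[
\int_0^\infty\|Se^{-tA}x\|^2\,dt=\tfrac12\,x^TS^2A^{-1}x .
\]
For circulant matrices, a unit deviation in any coordinate has the same cost. We will see that this cost is the critical rate.

\section{The stability threshold in a linear model}
\label{sec:linear}

The proof uses only that symmetric circulant matrices commute, are closed under products and inverses, and have constant diagonals.

\begin{theorem}\label{thm:main}
Let $S$ and $\Gamma$ be circulant, and define
\begin{equation}\label{eq:rhoc}
\boxed{\ \rho_c:=\frac{1}{2N}\tr(S^2A^{-1})\ }\ .
\end{equation}
\begin{enumerate}
\item[(a)] If $\rho<\rho_c$ and the process is not trivial, then $\tr C\to\infty$ exponentially. If $\rho=\rho_c$ and $F_\infty>0$, then $\tr C\to\infty$ at least linearly.
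\item[(b)] If $\rho>\rho_c$, then $C$ converges to a limit $C_\infty$ that does not depend on the initial state. For every symmetric circulant $Q$,
\begin{equation}\label{eq:steady}
\boxed{\ \tr(QC_\infty)=\frac{\kappa_Q\,F_\infty}{\rho-\rho_c},\qquad \kappa_Q:=\frac1{2N}\tr(QA^{-1})\ }\ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P=\frac12QA^{-1}$ in Eq.~\ref{eq:rule}. Every diagonal entry of $P$ equals $\kappa_Q$, so $V_Q:=\E[x^TPx]$ satisfies
\begin{equation}\label{eq:balance}
\dot V_Q=-\tr(QC)+\frac{\kappa_Q}{\rho}(U+F).
\end{equation}
Note that $V_Q\ge0$ if $Q\succeq0$. For $Q=S^2$, writing $V:=V_{S^2}$, this reads
\begin{equation}\label{eq:key}
\boxed{\ \rho\,\dot V=(\rho_c-\rho)\,U+\rho_c\,F\ }\ .
\end{equation}

(a) If $\rho=\rho_c$, then $\dot V=F\to F_\infty>0$. If $\rho<\rho_c$, then $\dot V\ge(\rho_c/\rho-1)(U+F)$. So $V$ becomes positive, and it then grows exponentially because $V\le\frac12\|A^{-1}\|\,U$. In both cases we conclude from $V\le\frac12\|S^2A^{-1}\|\tr C$.

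(b) Since $\E[g_i^2]=[SCS]_{ii}+\bar g_i^2$, Eq.~\ref{eq:rule} for all $P$ says that $\dot C=\mathcal{L}C+\rho^{-1}\diag(\bar g_i^2+\sigma^2)$, where the linear map $\mathcal L$ on symmetric matrices depends only on $S$, $\Gamma$ and $\rho$. Suppose first that $b=0$, $\sigma=0$ and $\bar w(0)=0$. Then $F\equiv0$ and $C(t)=e^{t\mathcal L}C(0)$. Integrating Eq.~\ref{eq:key}, and then Eq.~\ref{eq:balance} with $Q=I$, gives
\begin{equation}\label{eq:integrable}
\int_0^\infty U\,dt\le\frac{\rho\,V(0)}{\rho-\rho_c},
\qquad
\int_0^\infty\tr C\,dt\le V_I(0)+\frac{\kappa_I}{\rho}\int_0^\infty U\,dt<\infty .
\end{equation}
Here $C(0)$ can be any positive semidefinite matrix, and these span the symmetric matrices. So every solution of $\dot C=\mathcal LC$ is integrable, and all eigenvalues of $\mathcal L$ have negative real part.

In general, then, $C$ solves a stable linear equation with convergent forcing, and it tends to the unique equilibrium of the limiting equation. There, Eq.~\ref{eq:key} gives $(U+F_\infty)/\rho=F_\infty/(\rho-\rho_c)$, and Eq.~\ref{eq:balance} becomes Eq.~\ref{eq:steady}.
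\end{proof}

In particular, whenever $\sigma>0$, the limit of $\tr C$ is finite if and only if $\rho>\rho_c$. Some proviso is necessary when $\sigma=0$. For example, if $b=0$ and $w(0)=0$, the weights never move.

\subsection{The threshold for a diagonal input covariance}

Let $S=\diag(s_i)$ and $\Gamma=\gamma I$. Each coordinate is a copy of the model with $N=1$, and $1\times1$ matrices are circulant. Theorem~\ref{thm:main} gives the threshold of coordinate $i$ and, above it, the limiting variance:
\begin{equation}
\boxed{\ \rho_c^i=\frac{s_i^2}{2(s_i+\gamma)},\qquad
C_{ii}\to\frac{\sigma^2+(g_i')^2}{2(s_i+\gamma)(\rho-\rho_c^i)}\ }\ .
\end{equation}
For $i\ne j$, Eq.~\ref{eq:rule} gives $\dot C_{ij}=-(s_i+s_j+2\gamma)C_{ij}$, so these entries decay. The overall threshold is therefore $\max_i\rho_c^i$. This recovers Eqs.~13 and 14 of \citet{vastola}.

\subsection{The threshold for a circulant input covariance}

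Let $S$ be circulant with eigenvalues $s_q$, and let $\Gamma=\gamma I$. Writing the trace in Eq.~\ref{eq:rhoc} as a sum of eigenvalues gives Eq.~16 of \citet{vastola}:
\begin{equation}
\boxed{\ \rho_c=\frac1{2N}\sum_q\frac{s_q^2}{s_q+\gamma}\ }\ .
\end{equation}
The steady state variance of the unit Fourier mode $f_q$ is the case $Q=\operatorname{Re}(f_qf_q^\dagger)$ of Eq.~\ref{eq:steady}:
\begin{equation}
f_q^\dagger C_\infty f_q=\frac{\sigma^2+\|g'\|^2/N}{2(s_q+\gamma)(\rho-\rho_c)} .
\end{equation}
This is the Sherman--Morrison expression of the original Appendix A in closed form.

\section{The stability threshold in a deep linear network}
\label{sec:deep}

Consider the objective $J=\frac v2(w_1\cdots w_L-W_*)^2$ with $v>0$ and $\Gamma=\gamma I$. Following \citet{vastola}, we linearize the gradient at a fixed point $w_1=\dots=w_L=\theta\ne0$ of the regularized problem. With $h:=v\theta^{2L-2}$, the Hessian of $J$ there is $S=\gamma I+(h-\gamma)\one\one^T$ (see Appendix~\ref{app:deep}). It is circulant, with $L-1$ eigenvalues equal to $\gamma$ and one equal to $h_\parallel:=\gamma+L(h-\gamma)$.

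If $\gamma>0$ and $h_\parallel+\gamma>0$, so that the fixed point is a nondegenerate minimum, Theorem~\ref{thm:main} gives
\begin{equation}
\boxed{\ \rho_c(L)=\frac1{2L}\left[\frac{h_\parallel^2}{h_\parallel+\gamma}+\frac{(L-1)\gamma}{2}\right]\ }\ .
\end{equation}
If $\gamma=0$, the threshold is $h/2=\frac v2|W_*|^{2-2/L}$. It then refers to the variance of the linearized output, since for $L\ge2$ the weights also have flat directions (see Appendix~\ref{app:deep}).

\section{Pooling parameters leaves the proof unchanged}

Pooling on a ring adds $kDw$ to the motion between arrivals, where $k\ge0$ and $[Dw]_i=w_{i-1}-2w_i+w_{i+1}$. This is Eq.~\ref{eq:model} with the circulant matrix $\Gamma=\gamma I-kD$. The eigenvalues of $D$ are $d_q=-4\sin^2(\pi q/N)$. For circulant $S$, the mean therefore tends to $(S+\gamma I-kD)^{-1}Sw^*$, and Theorem~\ref{thm:main} gives
\begin{equation}
\boxed{\ \rho_c=\frac1{2N}\sum_q\frac{s_q^2}{s_q+\gamma-kd_q}\ }\ .
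\end{equation}

\section{Averaging over gradient arrivals adds one square}
\label{sec:avg}

Now let arrivals feed an accumulator $z$ with time constant $\tau>0$, which is $\eta\tau_z$ in the notation of \citet{vastola}:
\begin{equation}
z_i\to z_i+\frac{g_i+\xi}{\tau\rho}\quad\text{when clock $i$ rings},
\qquad \tau\dot z=-z,\quad \dot w=z-\Gamma w\quad\text{between arrivals}.
\end{equation}
We keep the definitions of $x$, $C$, $U$ and $F$, and put $B:=I+\tau\Gamma$.

\begin{theorem}\label{thm:avg}
Let $S$ and $\Gamma$ be circulant, and redefine
\begin{equation}\label{eq:rhoavg}
\boxed{\ \kappa_Q:=\frac1{2N}\tr(QA^{-1}B^{-1}),\qquad\rho_c:=\kappa_{S^2}\ }\ .
\end{equation}
For every $\rho$, the means satisfy Eq.~\ref{eq:mean}. If $\rho>\rho_c$, the joint covariance of $(w,z)$ converges and Eq.~\ref{eq:steady} holds. Under either hypothesis of Theorem~\ref{thm:main}(a), the trace of the joint covariance tends to infinity, and $\tr C$ is unbounded.
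\end{theorem}

The idea is to count the updates stored in $z$ as already applied. The vector $w+\tau z$ makes the jumps of Eq.~\ref{eq:model}, and has velocity $-\Gamma w$ between them. Its centered version $y:=x+\tau(z-\bar z)$ therefore has drift $-Ax$. Meanwhile $x$ no longer jumps, and $\tau\dot x=y-Bx$. Put $R:=QB^{-1}$ and
\begin{equation}\label{eq:energy}
V_Q:=\tfrac12\,\E\big[\,y^TRA^{-1}y+\tau\,x^TRx\,\big].
\end{equation}
Along the drift, the cross terms cancel:
\[
-y^TRx+x^TR(y-Bx)=-x^TQx .
\]
Arrivals add $\kappa_Q(U+F)/\rho$ as in Eq.~\ref{eq:rule}, because $\frac12RA^{-1}$ has constant diagonal $\kappa_Q$. Thus \textit{Eqs.~\ref{eq:balance} and \ref{eq:key} hold unchanged}. Appendix~\ref{app:avg} completes the proof by checking that the accumulator inherits the bounds on $U+F$.

For $\Gamma=\gamma I$, the matrix $B$ is a scalar. So averaging divides each $\kappa_Q$, and in particular the diagonal and circulant thresholds of Sec.~\ref{sec:linear}, by $1+\eta\gamma\tau_z$. This recovers Eqs.~30--32 of \citet{vastola}. Eq.~\ref{eq:rhoavg} also covers pooling and averaging used together.

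\section{Discussion}

Each threshold above comes from the same balance. Relaxation drains $V$ at rate $U$, and sparse arrivals replenish it at rate $(\rho_c/\rho)(U+F)$. Regularization, pooling and averaging change the quadratic form and the value of $\rho_c$, but leave this balance intact.

\paragraph{Connection to spectral proofs.} The modal system of \citet{vastola} is diagonal plus rank one, and the coefficients of our $V$ form its left null vector at $\rho=\rho_c$. The saving comes from writing this vector down directly and using it for every $\rho$. Related problems have been treated by symmetrization and the Perron--Frobenius theorem \citep{valeyre}, by the Krein--Rutman theorem \citep{song}, and by Volterra equations \citep{paquette}. For linear systems with multiplicative Wiener noise, there is a general criterion in terms of the spectral radius of a loop gain operator \citep{willems71,filo}. In that language, $\rho_c/\rho$ is the loop gain and $\frac12S^2A^{-1}$ is an observability Gramian. Our proof uses none of these results.

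\paragraph{Connection to energy methods.} Keeping the weighting matrix free, as in Eq.~\ref{eq:rule}, is the method of weighted variance relations in adaptive filtering \citep{sayed}. For $\Gamma=0$, our quadratic form is the energy norm used for randomized coordinate descent \citep{leventhal}. \citet{even} use Lyapunov functions for updates at Poisson times. The shift from $w$ to $w+\tau z$ is a standard device for momentum methods \citep[e.g.,][]{ghadimi}.

\paragraph{Limitations and extensions.} Like the original derivations, our proofs concern affine gradients, and say nothing about nonlinear networks beyond their linearization. They are sharp because a certain diagonal is constant. For general $S$ and $\Gamma=\gamma I$ in Eq.~\ref{eq:model}, let $p_i$ be the diagonal entries of $\frac12S^2A^{-1}$. Eq.~\ref{eq:rule} gives
\[
\rho\,\dot V=\sum_i(p_i-\rho)\Var(g_i)+\sum_ip_i(\bar g_i^2+\sigma^2).
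\]
The same argument, with $\max_i p_i$ and $\frac12\|A^{-1}\|$ in place of $\rho_c$ and $\kappa_I$ in Eq.~\ref{eq:integrable}, shows that $C$ converges if $\rho>\max_ip_i$. If $\sigma>0$ and $\rho\le\min_ip_i$, then $\dot V\ge N\sigma^2$ and $\tr C$ diverges. These bounds can leave a gap. They meet, for example, when $\gamma=0$ and all inputs have variance $s$, in which case $\rho_c=s/2$ for every nonsingular correlation matrix.

\subsection*{AI use statement}

This paper was written by an AI model. Its claims rest on the proofs given, and no numerical experiments were run.

\appendix

\section{More details on differentiating expectations}
\label{app:moments}

In this appendix, we justify the differentiation rule of Sec.~\ref{sec:model}. It is the compensation formula for a marked Poisson process \citep[Ch.~VIII]{bremaud}. If $T_n$ are the arrival times of a clock of rate $\rho$, the $\xi_n$ are its independent marks, and $H$ is predictable, then
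\[
\E\sum_{T_n\le T}H(T_n,\xi_n)=\rho\int_0^T\E[H(t,\xi)]\,dt
\]
provided that $\int_0^T\E|H(t,\xi)|\,dt<\infty$. Here $\xi$ is an independent copy of a mark.

Let $X$ be the state, either $w$ or $(w,z)$. For some $K\ge1$, the quantity $1+\|X\|$ grows by a factor of at most $e^{Kt}$ during a time $t$ without arrivals, and by a factor of at most $K(1+|\xi|)$ at an arrival. The number of arrivals up to time $T$ is Poisson with mean $N\rho T$. With $m:=K^2\,\E(1+|\xi|)^2$, it follows that
\[
\E\sup_{t\le T}(1+\|X(t)\|)^2\le e^{2KT+N\rho T(m-1)}\,\E(1+\|X(0)\|)^2<\infty .
\]
So the formula applies to the jumps of any polynomial in $X$ of degree at most two, with coefficients that are continuously differentiable in $t$. The resulting expected rates are continuous by dominated convergence, since a fixed time is almost surely not an arrival time.

\section{More details on the linearized deep network}
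\label{app:deep}

\paragraph{The Hessian.} At $\theta\one$, stationarity of $J+\frac\gamma2\|w\|^2$ says that $v(\theta^L-W_*)\theta^{L-2}=-\gamma$. The second derivatives there are $\partial_i^2J=h$ and, for $i\ne j$,
\[
\partial_i\partial_jJ=h+v(\theta^L-W_*)\theta^{L-2}=h-\gamma .
\]
The linearized negative gradient is $g=\gamma\theta\one-S(w-\theta\one)$, which has the form assumed in Sec.~\ref{sec:model}.

\paragraph{No regularization.} If $\gamma=0$, then $\theta^L=W_*$ and $A=S=h\one\one^T$. Eq.~\ref{eq:rule} did not use the invertibility of $A$, so we may take $P=S/2$ in it. Then $V=\frac h2\Var(\one^Tw)$ is proportional to the variance of the linearized output, and $U=2LhV$. We obtain the scalar equation
\[
\rho\,\dot V=2Lh\left(\frac h2-\rho\right)V+\frac h2F .
\]
Since $\bar g$ is parallel to $\one$, we have $\dot{\bar g}=-Lh\bar g$, and so $F\to L\sigma^2$. The threshold for $V$ is therefore $h/2$.

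Taking instead $P=I-\one\one^T/L$ shows that the variance in the flat directions grows at rate at least $(L-1)\sigma^2/\rho$, for every $\rho$. This is why the unregularized threshold must be read as a statement about the output.

\section{More details on gradient averaging}
\label{app:avg}

In this appendix, we finish the proof of Theorem~\ref{thm:avg}. Sec.~\ref{sec:avg} established Eqs.~\ref{eq:balance} and \ref{eq:key} for the functions $V_Q$ of Eq.~\ref{eq:energy}, which are nonnegative when $Q\succeq0$.

\paragraph{Means.} Eliminating $\bar z$ gives $\tau\ddot{\bar w}+B\dot{\bar w}+A\bar w=b$. In a common eigenbasis of $A$ and $B$, these are damped oscillators with positive coefficients. Eq.~\ref{eq:mean} follows.

\paragraph{The accumulator.} Let $u:=z-\bar z$ and $Z:=\E\|u\|^2$. The drift of $\tau u$ is $-u-Sx$, so
\begin{equation}\label{eq:acc}
\tau\dot Z=-2Z-2\,\E[u^TSx]+\frac{U+F}{\tau\rho}\le-Z+\Big(1+\frac1{\tau\rho}\Big)(U+F).
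\end{equation}
Hence $Z$ is bounded if $U+F$ is bounded, and integrable on $[0,\infty)$ if $U+F$ is integrable.

\paragraph{Stability.} Let $\rho>\rho_c$. The drift of $(x,u)$ is linear, and arrivals contribute multiples of $[SCS]_{ii}+\bar g_i^2+\sigma^2$. So the joint covariance again solves a linear equation with constant coefficients and convergent forcing. The forcing vanishes when $b=0$, $\sigma=0$ and the initial state is centered. In that case, for every initial covariance, Eq.~\ref{eq:integrable} shows that $U$ and $\tr C$ are integrable, and Eq.~\ref{eq:acc} shows that $Z$ is too. Convergence and Eq.~\ref{eq:steady} follow exactly as in Theorem~\ref{thm:main}(b).

\paragraph{Instability.} Since $Sy=Sx+\tau Su$, there is a constant $K$ with $V\le K(U+Z)$. We claim that $V\to\infty$. If $\rho=\rho_c$ and $F_\infty>0$, this follows from $\dot V=F$. If $\rho<\rho_c$ and the process is not trivial, then $\dot V\ge(\rho_c/\rho-1)(U+F)$, so $V$ is nondecreasing and eventually positive. Were $V$ bounded, $U+F$ would be integrable, and hence so would $Z$ and $V$. That is impossible for an eventually positive nondecreasing function.

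Thus $U+Z\to\infty$, and so $\tr C+Z\to\infty$. Finally, if $\tr C$ were bounded, then $U+F$ would be bounded, and so would $Z$ by Eq.~\ref{eq:acc}. This contradiction shows that $\tr C$ is unbounded. \qed

\end{document}
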